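\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}

\begin{document}
\title{\bf A Sharp Design-Free Lower Bound on the Shrinkage\\ of the Adaptive Elastic Net for the Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much shrinkage the Adaptive Elastic Net must produce in a correctly specified Cox model with a fixed number of light-tailed, time-independent covariates. For a fixed positive ridge parameter, some nonzero coefficient asymptotically loses at least an explicit fraction of its size. This fraction does not depend on the law or scale of the covariates, the baseline hazard, or the conditionally independent censoring, and it is best possible. The proof rests on a sharp inequality for the expected partial likelihood score, valid at every sample size. Finally, we show that covariates which change once in time escape the bound.
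\end{abstract}

\section{Introduction}
Penalized partial likelihood is a standard way to select risk factors in the Cox model \cite{C}. The penalty stabilizes the fit at the price of a bias. In linear regression this price depends entirely on the design: when the covariates are spread widely enough, any fixed penalty becomes negligible. It is natural to ask whether a good design can do the same for survival data.

Tibshirani \cite{T} brought the Lasso to the Cox model. Oracle properties were proved by Fan and Li \cite{FL} for SCAD and by Zhang and Lu \cite{ZL} for the Adaptive Lasso. The Elastic Net \cite{ZH} and its adaptive version \cite{ZZ} add a ridge term $\lambda_2|\beta|^2$ in order to group correlated variables. Li, Wei and Dai \cite{LWD} carried the adaptive version over to the Cox model and stated its oracle property under the condition $\lambda_2/\sqrt n\to0$. Their loss, unlike that of \cite{ZZ}, is divided by $n$. So their condition admits a fixed ridge parameter, and their simulation uses $\lambda_2=1/3$. It is easy to see that this causes some bias under any given design. The question is how small the bias can be over all designs.

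Later work does not answer this question. The results of \cite{BFJ,HSYYZ,KN}, and the ridge bound of \cite{KSLL}, bound the error from above, with constants that depend on the design. Sheikh and Coolen \cite{SC} and Massa and Coolen \cite{MC} compute the bias by the replica method, for Gaussian risk scores and dimension proportional to $n$. Konstantinou, Biedermann and Kimber \cite{KBK} optimize the design for the variance of the unpenalized estimator. The closest analogue that we know concerns the linear model, where Chamberlain and Leamer \cite{CL} described the range of matrix-weighted averages such as the ridge estimator.

In this paper we give the exact answer for time-independent covariates, with the dimension and the design fixed as $n\to\infty$. Let $\beta_0\neq0$ be the true parameter and $\psi=\Gamma'/\Gamma$. For fixed $\lambda_2>0$, let $\theta^*\in(0,1)$ solve
\begin{equation}\label{star}
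\psi(1)-\psi(\theta^*)=2\lambda_2|\beta_0|^2\theta^* .
\end{equation}
We prove that under every design with finite follow-up and light-tailed covariates (conditions (a) and (b) below),
\[
\min_{k:\,\beta_{0k}\ne0}\frac{|\hat\beta_k|}{|\beta_{0k}|}\le\theta^*+O_p(n^{-1/2}),
\]
and that no smaller constant has this property. A refinement accounts for the $\ell_1$ term and covers the Lasso and Adaptive Lasso when the information matrix is nonsingular.

Designs that approach $\theta^*$ are easy to construct. The main work is to show that no dependence among the covariates, and no covariate-dependent censoring, can do better. The risk sets couple all individuals, so this is not a pointwise problem. We decouple it by a multiplier that depends only on the past of the fitted baseline hazard. The multiplier is built from a ratio of gamma and digamma functions, which we prove to be a Bernstein function.

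Section 2 fixes the notation. Section 3 contains the score inequality and its converse, and Section 4 derives the shrinkage bound. Section 5 treats the oracle property and time-dependent covariates. Numerical values are given in Section 6.

\section{Adaptive Elastic Net method}
Let $(T_i,C_i,X_i)$, $i=1,\dots,n$, be independent copies of $(T,C,X)$, with $X\in\R^p$. Given $X$, the failure time $T$ has hazard $h_0(t)\exp\{\beta_0^TX\}$ and is independent of the censoring time $C\in[0,1]$. By a \emph{design} we mean $h_0$ together with the law of $(X,C)$. Put $Z=\min\{T,C\}$, $\delta=I(T\le C)$ and $Y(t)=I(Z\ge t)$. The partial log-likelihood is
\[
l_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta^TX_i-\log\sum_{j=1}^nY_j(Z_i)e^{\beta^TX_j}\Big\},
\]
and $U_n=\nabla l_n$ is its score. We write $|\cdot|$ for the Euclidean norm.

\begin{defn}
For weights $w_k\in[0,\infty]$ and $\lambda_2\ge0$, which may depend on $n$ and on the data, let
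\begin{equation}\label{est}
\hat\beta=\arg\min\Big\{-\frac1nl_n(\beta)+\sum_{k=1}^pw_k|\beta_k|+\lambda_2|\beta|^2\Big\}.
\end{equation}
An infinite weight forces its coordinate to be zero. The Elastic Net $\hat\beta_{(EN)}$ has $w_k=\lambda_1$. The Adaptive Elastic Net $\hat\beta_{(AEN)}$ of \cite{LWD} has $w_k=\lambda_1^*|\hat\beta_{(EN)k}|^{-\gamma}$, where $\gamma>0$.
\end{defn}

Define
\[
s_0(b,t)=\E\big[Y(t)e^{b^TX}\big],\qquad \bar x(b,t)=\E\big[Y(t)Xe^{b^TX}\big]/s_0(b,t).
\]
As in Andersen and Gill \cite{AG}, the population criterion is the concave function $f(b)=\E[\delta\{b^TX-\log s_0(b,Z)\}]$. Its gradient is the limiting score
\begin{equation}\label{u}
u(b)=\int_0^1\{\bar x(\beta_0,t)-\bar x(b,t)\}\,s_0(\beta_0,t)h_0(t)\,dt .
\end{equation}
We shall refer to the following conditions.
\begin{itemize}
\item[(a)] $\int_0^1h_0(t)\,dt<\infty$ and $\P(C=1)>0$.
\item[(b)] $\E e^{c|X|}<\infty$ for every $c>0$.
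\item[(c)] The information matrix $I(\beta_0)=-\nabla u(\beta_0)$ is positive definite.
\end{itemize}
Condition (b) covers bounded and Gaussian covariates of any scale.

\section{Score inequality}
For $0<\theta<1$, put
\[
D(\theta)=\psi(1)-\psi(\theta),\qquad \sigma=D(\theta)/\psi'(\theta),\qquad \tau=\theta-\sigma .
\]
The function $D$ decreases from $\infty$ to $D(1)=0$. Since $D(\theta)<\psi(1+\theta)-\psi(\theta)=1/\theta<\theta\psi'(\theta)$, both $\sigma$ and $\tau$ are positive.

\begin{theorem}\label{score}
Let $b\in\R^p$ and $0<\theta<1$.
\begin{itemize}
\item[(i)] If (a) and (b) hold, then
\begin{equation}\label{main}
(b-\tau\beta_0)^Tu(b)<\sigma D(\theta).
\end{equation}
\item[(ii)] If $\int_0^1h_0<\infty$, then for every $n$ and all values of the covariates and censoring times,
\[
(b-\tau\beta_0)^T\,\E\big[U_n(b)\mid X_1,C_1,\dots,X_n,C_n\big]<n\sigma D(\theta).
\]
\end{itemize}
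\end{theorem}

The proof needs two lemmas. Fix $\theta$, write $\mu=1-\theta$, and define
\[
R(z)=\frac{\Gamma(\theta)\Gamma(1+z)}{\Gamma(\theta+z)},\qquad G(z)=\psi(\theta+z)-\psi(\theta),\qquad F(z)=\frac{R(z)-1}{G(z)} .
\]
After removing singularities, $F(0)=\sigma$ and $F(-\theta)=0$.

\begin{lemma}\label{bern}
There is a function $\nu\ge0$ on $(0,\infty)$ with $\int_0^\infty y\nu(y)\,dy<\infty$ such that
\begin{equation}\label{levy}
\frac{F(z)}{\sigma}=1+\int_0^\infty(1-e^{-zy})\nu(y)\,dy,\qquad z>-1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the poles.} The expansion $G(z)=\sum_{k\ge0}\{(\theta+k)^{-1}-(\theta+z+k)^{-1}\}$ shows that the zeros of $G$ are real and simple. They are $0$ and one point $z_m$ in each interval $(-m-\theta,-m+1-\theta)$, $m\ge1$, on which $G$ increases. Since
\[
G(-m)=\sum_{j=1}^m\frac1{j-\theta}>1,
\]
we have $z_m<-m$. Thus $F$ has at most simple poles, located at $-m$ and $z_m$. Denote the residues there by $-A_m$ and $B_m$. We shall prove that $B_m\le A_m$.

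Fix $m$. Write $z_m=-m-d$ and $a=\theta-d$, so that $a,d>0$ and $a+d+\mu=1$. Put
\[
S_x=\sin\pi x,\qquad P(x)=\frac{\Gamma(\theta)\Gamma(m+\mu+x)}{\Gamma(m+x)},\qquad L(x)=\psi(m+\mu+x)-\psi(\theta).
\]
The reflection formulas give
\[
R(-m-x)=P(x)S_{\theta-x}/S_x,\qquad G(-m-x)=L(x)-\pi\cot\pi(\theta-x).
\]
In particular $\pi\cot\pi a=L(d)>0$. Hence $a<1/2$ and $m+\mu+d>3/2$, so
\begin{equation}\label{Lb}
\pi\cot\pi a=L(d)>\psi(3/2)-\psi(\theta),\qquad 0<L'(d)<\psi'(3/2)<1 .
\end{equation}
The residues are
\[
A_m=\frac{P(0)S_\theta}{\pi G(-m)}>0,\qquad B_m=\frac{P(d)S_a/S_d-1}{G'(z_m)},\qquad\text{where } G'(z_m)=\frac{\pi^2}{S_a^2}-L'(d)>1 .
\]
Therefore $B_m/A_m=J_1J_2J_3$, with
\[
J_1=\frac{P(d)}{P(0)},\qquad J_2=\frac{S_a\{S_a-S_d/P(d)\}}{S_\theta^2},\qquad J_3=\frac{\pi S_\theta\,G(-m)}{S_dS_a\,G'(z_m)} .
\]
The factors $J_1$ and $J_3$ are positive, and
\begin{equation}\label{J1}
\log J_1=\int_0^d\!\!\int_0^\mu\psi'(m+x+y)\,dy\,dx .
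\end{equation}
Since $L$ is concave,
\[
G(-m)=\pi(\cot\pi a-\cot\pi\theta)-\{L(d)-L(0)\}\le\frac{\pi S_d}{S_aS_\theta}-dL'(d).
\]
It follows that
\begin{equation}\label{J3}
J_3\le\frac{\pi^2/S_a^2-(\pi d/S_d)(S_\theta/S_a)L'(d)}{\pi^2/S_a^2-L'(d)} .
\end{equation}

\emph{Step 2: the case $\theta\le1/2$.} Here $S_\theta\ge S_a$, so $J_3\le1$. By \eqref{J1}, $J_1\le e^{\pi^2d/6}$. By \eqref{Lb}, $\cot\pi a>2/\pi>1/\sqrt3$, so $a<1/3$. Consequently
\[
2\log\frac{S_\theta}{S_a}=2\pi\int_a^\theta\cot\pi t\,dt\ge2\pi^2\int_a^\theta\Big(\frac12-t\Big)dt=\pi^2d(1-a-\theta)\ge\frac{\pi^2d}6 .
\]
Thus $J_2\le S_a^2/S_\theta^2\le e^{-\pi^2d/6}$, and $B_m\le A_m$.

\emph{Step 3: the case $\theta>1/2$.} Replace $m$ by $1$ in \eqref{J1}, and use $0.885<\Gamma\le1$ on $[1,2]$. This gives
\[
J_1\le\frac{\Gamma(1+\mu+d)}{\Gamma(1+\mu)\Gamma(1+d)}<1.28 .
\]
By \eqref{Lb} and \eqref{J3}, $J_3<(1-\pi^{-2})^{-1}<1.12$. Since $1.28\times1.12\times0.69<1$, it suffices to show that $J_2\le0.69$.

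Put $\chi=\cot\pi a$. Convexity of $\log\Gamma$ gives $P(d)\le e^{\mu L(d)}=e^{\pi\mu\chi}$. Moreover $S_d=\sin(\pi a+\pi\mu)$, $S_\theta=S_\mu$, and
\[
\frac{d}{dt}\big\{e^{-\chi t}\sin(\pi a+t)\big\}=-e^{-\chi t}\sin t/S_a .
\]
Hence
\begin{equation}\label{J2}
J_2\le\frac1{S_\mu^2}\int_0^{\pi\mu}e^{-\chi t}\sin t\,dt .
\end{equation}
If $\mu\le1/3$, the right side is at most $1/(1+\cos\pi\mu)\le2/3$. If $1/3<\mu<1/2$, then
\[
\pi\chi>\psi(3/2)-\psi(2/3)=\tfrac32-\{\psi(5/3)-\psi(3/2)\}>\tfrac43,
\]
so $\chi>0.4$. The function $e^{-0.4t}-1.38\cos t$ is convex on $[0,\pi/2]$ and negative at $0$. Therefore $\int_0^x(e^{-0.4t}-1.38\cos t)\sin t\,dt$ first decreases and then increases on that interval. Its value at $x=\pi/2$ is
\[
\frac{1-0.4e^{-\pi/5}}{1.16}-0.69<\frac{0.8}{1.16}-0.69<0 .
\]
So it is also negative at $x=\pi\mu$, and \eqref{J2} gives $J_2\le0.69$.

\emph{Step 4: summation.} We now have $-1\le B_m\le A_m=O(m^\mu)$. On the circles $|z|=N+\theta/2$, with integer $N\to\infty$, Stirling's formula and the reflection formulas give $R(z)=O(|z|^\mu)$ and $|G(z)|\to\infty$ uniformly. Hence the integrals of $F(z')/(z'-z)^2$ over these circles tend to zero. By the residue theorem, for $z>-1$,
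\[
F'(z)=\sum_{m\ge1}\Big\{\frac{A_m}{(z+m)^2}-\frac{B_m}{(z-z_m)^2}\Big\}=\sigma\int_0^\infty ye^{-zy}\nu(y)\,dy,
\]
where
\[
\nu(y)=\sigma^{-1}\sum_{m\ge1}\big(A_me^{-my}-B_me^{z_my}\big).
\]
Each summand is nonnegative, because $B_m\le A_m$ and $z_m<-m$. Taking $z=0$ shows that $\int y\nu<\infty$. Integrating from $0$ to $z$ gives \eqref{levy}.
\end{proof}

Take a driftless subordinator with L\'evy density $\nu$ (see \cite[Chapter 5]{SSV}), and let $\kappa$ be its law at an independent standard exponential time. By \eqref{levy}, this probability measure on $[0,\infty)$ satisfies
\begin{equation}\label{kap}
\int e^{-zy}\kappa(dy)=\sigma/F(z),\qquad z\ge0 .
\end{equation}
Let $g_\theta(x)=\exp\{\theta x-e^x\}/\Gamma(\theta)$. This is a probability density on $\R$ with mean $\psi(\theta)$.

\begin{lemma}\label{conv}
Let $q$ be a positive measurable function such that $q(x)e^{-\mu x}$ is bounded above and away from zero. Put $\bar q(x)=\int q(x-y)\kappa(dy)$. Then
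\begin{equation}\label{qq}
\int_\R\{g_1(x)-g_\theta(x)q(x)\}\big\{\log\bar q(x)+\sigma(x-\psi(\theta))\big\}\,dx<\sigma D(\theta).
\end{equation}
\end{lemma}

\begin{proof}
The function $\bar q(x)e^{-\mu x}$ is also bounded above and away from zero, so the integral converges absolutely. We have
\[
\sigma(x-\psi(\theta))g_\theta(x)=\int(g_1-g_\theta)(x+y)\,\kappa(dy).
\]
Indeed, by \eqref{kap}, the integral of either side against $e^{zx}$ equals $\sigma G(z)\Gamma(\theta+z)/\Gamma(\theta)$ for every $z>0$. Hence $\sigma\int(x-\psi(\theta))g_\theta q=\int(g_1-g_\theta)\bar q$, and the left side of \eqref{qq} equals
\[
\sigma D(\theta)-\int g_1(\bar q-1-\log\bar q)-\int g_\theta(q\log\bar q-\bar q+1).
\]
The first integral is strictly positive. It remains to show that the second is nonnegative.

By mollification and dominated convergence, we may assume that $q$ is smooth and $q'(x)=O(e^{\mu x})$. Let $\bar\nu(y)=\int_y^\infty\nu$. Laplace transforms show that $\kappa*(1+\bar\nu)=1$ almost everywhere on $(0,\infty)$. Convolving with $q'$ gives
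\[
q(x)=\bar q(x)+\int_0^\infty\{\bar q(x)-\bar q(x-y)\}\nu(y)\,dy .
\]
Put $V=\bar q\log\bar q-\bar q+1\ge0$. We use the usual convexity argument for jump generators. The function $s\log s-s+1$ is convex with derivative $\log s$, so
\[
q(x)\log\bar q(x)-\bar q(x)+1\ge V(x)+\int_0^\infty\{V(x)-V(x-y)\}\nu(y)\,dy .
\]
Integrate against $g_\theta$. Fubini's theorem applies because $|V(x)-V(x-y)|\le cy(1+e^x)$ for a constant $c$. Since $g_\theta(x+y)\le e^{\theta y}g_\theta(x)$ for $y\ge0$, we obtain
\[
\int g_\theta(q\log\bar q-\bar q+1)\ge\Big\{1+\int_0^\infty(1-e^{\theta y})\nu(y)\,dy\Big\}\int g_\theta V=\frac{F(-\theta)}\sigma\int g_\theta V=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{score}]
Measure time by the cumulative baseline hazard. This leaves $u$ unchanged, and $U_n$ almost surely unchanged. We may thus take $h_0=1$, with follow-up ending at a finite time $t_*$.

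For a positive function $\rho$ that is bounded above and away from zero, define
\[
K_\rho(t)=\log\Big\{\Gamma(\theta)\int(te^{-y})^{\mu}\rho(te^{-y})\,\kappa(dy)\Big\}+\sigma\{\log t-\psi(\theta)\}.
\]
Then $K_\rho(t)=O(1+|\log t|)$, and $K_\rho(t)$ depends only on the values of $\rho$ on $(0,t]$. We claim that, for all $\eta,\xi\in\R$ and $c\ge0$,
\begin{equation}\label{one}
\int_0^ce^{-te^\eta}\{e^\eta-e^\xi\rho(t)\}\{\xi-\tau\eta+K_\rho(t)\}\,dt<\sigma D(\theta).
\end{equation}
To see this, redefine $\rho(t)=e^{\eta-\xi}$ for $t>c$. The integrand is unchanged before $c$ and vanishes after $c$, so we may integrate over $(0,\infty)$. Substitute $x=\eta+\log t$ and set $q(x)=\Gamma(\theta)e^{\xi-\theta\eta}t^\mu\rho(t)$. Then
\[
e^{-te^\eta}\{e^\eta-e^\xi\rho(t)\}\,dt=(g_1-g_\theta q)\,dx,\qquad \xi-\tau\eta+K_\rho(t)=\log\bar q(x)+\sigma(x-\psi(\theta)).
\]
So \eqref{one} is \eqref{qq}.

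(i) Put $\eta=\beta_0^TX$, $\xi=b^TX$ and $\rho(t)=s_0(\beta_0,t)/s_0(b,t)$. By (a) and (b), $\rho$ is bounded above and away from zero on $(0,t_*]$. For each $t$ we have $\E[Y(t)\{e^\eta-e^\xi\rho(t)\}]=0$. Hence $K_\rho$ may be inserted in \eqref{u}:
\[
(b-\tau\beta_0)^Tu(b)=\E\int_0^{t_*}Y(t)\{e^\eta-e^\xi\rho(t)\}\{\xi-\tau\eta+K_\rho(t)\}\,dt .
\]
Since $\E[Y(t)\mid X,C]=I(t\le C)e^{-te^\eta}$, inequality \eqref{one} proves \eqref{main}.

(ii) Condition on all $X_i$ and $C_i$, and define $\eta_i,\xi_i$ as in (i). While the risk set is nonempty, put $\rho(t)=\sum_jY_j(t)e^{\eta_j}/\sum_jY_j(t)e^{\xi_j}$. Then $\sum_iY_i(t)\{e^{\eta_i}-e^{\xi_i}\rho(t)\}=0$. Replacing the failure counting processes by their compensators gives
\[
(b-\tau\beta_0)^T\E U_n(b)=\sum_{i=1}^n\E\int_0^{Z_i}\{e^{\eta_i}-e^{\xi_i}\rho(t)\}\{\xi_i-\tau\eta_i+K_\rho(t)\}\,dt .
\]
On $(0,Z_i]$, the function $\rho$ coincides with the function $\rho_i$ obtained by setting $Y_i\equiv1$. Hence $K_\rho=K_{\rho_i}$ there. The function $\rho_i$ is independent of $T_i$ and lies between $\min_je^{\eta_j-\xi_j}$ and $\max_je^{\eta_j-\xi_j}$. Condition on the other failure times and apply \eqref{one} to the $i$th term.
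\end{proof}

Taking $b=\theta\beta_0$ in \eqref{main} and letting $\theta\uparrow1$ gives $\beta_0^TI(\beta_0)\beta_0\le\pi^2/6$. This infinitesimal case also follows by comparison with the Weibull submodel, in the spirit of Efron \cite{E} and Oakes \cite{O}, and we do not claim it as new.

Next we show that \eqref{main} is the only restriction on the score beyond concavity. We consider scores with $b^Tu(b)>0$, as occurs at any nonzero population minimizer with $\lambda_2>0$.

\begin{theorem}\label{range}
Let $\beta_0,b,v\in\R^p$ with $b^Tv>0$. There is a design satisfying (a) and (b) with $u(b)=v$ if and only if
\begin{equation}\label{iff}
b^Tv<\beta_0^Tv<D\Big(\frac{b^Tv}{\beta_0^Tv}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $u(b)=v$. The concave function $f$ is maximal at $\beta_0$ but not at $b$. Hence $0<f(\beta_0)-f(b)\le(\beta_0-b)^Tv$. For $\theta=b^Tv/\beta_0^Tv$, inequality \eqref{main} reads $\sigma\beta_0^Tv<\sigma D(\theta)$.

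For the converse, consider a scalar covariate $\eta$, uniform on $[-M,M]$, with true coefficient $1$, $h_0=e^M$ and $C=1$. Let $f_M$ and $u_M$ be its criterion and score. We claim that
\begin{equation}\label{flat}
u_M(\theta)\to D(\theta)\quad\text{as }M\to\infty,\qquad 0<\theta\le1 .
\end{equation}
Put $s=M+\log t$ in \eqref{u}. Then
\[
s_0(1,t)h_0\,dt=\frac1{2M}\Big(\int_{s-M}^{s+M}g_1\Big)ds,
\]
and $\bar x(\theta,t)+s$ is the mean of $g_\theta$ conditioned on $[s-M,s+M]$. For $|s|\le M-\sqrt M$, this interval contains $[-\sqrt M,\sqrt M]$. For all other $s$ the integrand is nonnegative. Hence $\liminf u_M(\theta)\ge D(\theta)$, and \eqref{main} gives the reverse bound.

Now assume \eqref{iff} and put $\theta=b^Tv/\beta_0^Tv$. Choose $M$ with $u_M(\theta)>\beta_0^Tv$, and take $X=\eta v/\beta_0^Tv$. Independently, let $C=1$ with probability $\beta_0^Tv/u_M(\theta)$, and $C=0$ otherwise. Then $\beta_0^TX=\eta$ and $b^TX=\theta\eta$, and \eqref{u} gives $u(b)=v$.
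\end{proof}

\section{Shrinkage effect}
From now on $\beta_0\ne0$, and $p$ and the design are fixed as $n\to\infty$. Let $\A=\{k:\beta_{0k}\ne0\}$, and put
\[
r(b)=\min_{k\in\A}\frac{|b_k|}{|\beta_{0k}|},\qquad \alpha_n=\sum_{k\in\A}w_k|\beta_{0k}| .
\]
Let $\theta_n\in(0,1]$ be the unique root of
\begin{equation}\label{root}
D(\theta)=\alpha_n+2\lambda_2|\beta_0|^2\theta,
\end{equation}
and set $\theta_n=0$ if $\alpha_n=\infty$. Whatever the weights are, $\theta_n$ is at most the root $\theta^*$ of \eqref{star}.

Let $\tilde\beta$ minimize \eqref{est} with $l_n/n$ replaced by $f$, keeping the same realized weights and $\lambda_2$. We first record a routine approximation.

\begin{lemma}\label{appr}
Assume (a) and (b). Assume also that either (c) holds or $\lambda_2\ge\lambda_0$ for a constant $\lambda_0>0$. Then $\hat\beta$ exists with probability tending to one, and $|\hat\beta-\tilde\beta|=O_p(n^{-1/2})$.
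\end{lemma}

\begin{proof}
Let $b$ range over a ball and $t$ over $[0,1]$. The functions $Y(t)e^{b^TX}$, and their products with a coordinate of $X$, form VC-subgraph classes with square-integrable envelopes. The functions $\delta\{X-\bar x(b,Z)\}$ are uniformly Lipschitz in $b$. All these classes are Donsker \cite[Sections 2.5--2.7]{VW}. Since $s_0$ is bounded away from zero, for every $\varrho$,
\begin{equation}\label{unif}
\sup_{|b|\le\varrho}|U_n(b)/n-u(b)|=O_p(n^{-1/2}).
\end{equation}

Set $\lambda_0=0$ if (c) is assumed, and let $f_0(b)=-f(b)+\lambda_0|b|^2$. This function has a positive definite Hessian everywhere. Under (c), this is because the exponentially tilted laws of $X$ in a risk set are equivalent for different $b$. It is also coercive, being convex with a unique minimizer. Choose $\varrho$ such that $b^T\nabla f_0(b)>0$ on $|b|=\varrho$.

The remaining penalty is convex and nondecreasing along rays from the origin. By \eqref{unif}, both minimizers therefore exist and lie in the ball, with probability tending to one. Monotonicity of the subdifferential of that penalty gives, for some constant $c>0$,
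\[
c|\hat\beta-\tilde\beta|^2\le(\hat\beta-\tilde\beta)^T\{\nabla f_0(\hat\beta)-\nabla f_0(\tilde\beta)\}\le(\hat\beta-\tilde\beta)^T\{U_n(\hat\beta)/n-u(\hat\beta)\}.
\]
Now apply \eqref{unif}.
\end{proof}

\begin{theorem}\label{lower}
Under the assumptions of Lemma \ref{appr}, for every choice of the weights,
\[
r(\hat\beta)\le\theta_n+O_p(n^{-1/2})\le\theta^*+O_p(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
It suffices to show that $r(b)\le\theta_n$ for $b=\tilde\beta$. If $\theta_n=1$, then $\alpha_n=\lambda_2=0$ and (c) holds, so $b=\beta_0$.

Otherwise suppose that $r(b)>\theta_n$, and choose $\theta$ with $\theta_n<\theta<\min\{1,r(b)\}$. The optimality conditions give
\[
u_k(b)=\mathrm{sgn}(b_k)(w_k+2\lambda_2|b_k|)\qquad\text{whenever }b_k\ne0 .
\]
This applies to every $k\in\A$. The other coordinates contribute $b_ku_k(b)\ge0$ to the left side of \eqref{main}. Since $\tau>0$ and $\theta-\tau=\sigma$,
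\[
\sigma D(\theta)>\sum_{k\in\A}\big(|b_k|-\tau|\beta_{0k}|\big)\big(w_k+2\lambda_2|b_k|\big)\ge\sigma\big(\alpha_n+2\lambda_2|\beta_0|^2\theta\big).
\]
By \eqref{root}, this forces $\theta<\theta_n$, a contradiction.
\end{proof}

The bound is nearly attained, for all tunings, by a single design.

\begin{theorem}\label{sharp}
For every $\beta_0\ne0$ and $\varepsilon>0$ there is a design with bounded covariates, satisfying (a)--(c), such that for every choice of the weights and of $\lambda_2$,
\[
\P\big(r(\hat\beta)\ge\theta_n-\varepsilon\big)\to1 .
\]
\end{theorem}

\begin{proof}
We prove the claim with $3\varepsilon$ in place of $\varepsilon$. The functions $u_M$ are decreasing, so \eqref{flat} holds uniformly on $[\varepsilon,1]$. Choose $M$ such that
\begin{equation}\label{gap}
u_M(\theta-\varepsilon)>D(\theta)\qquad\text{for }2\varepsilon\le\theta\le1 .
\end{equation}
Keep $\eta$, $h_0$ and $C=1$ as in \eqref{flat}, and let
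\begin{equation}\label{des}
X=\eta\beta_0/|\beta_0|^2+M'\zeta .
\end{equation}
Here $\zeta$ is independent of $\eta$ and uniform on the unit ball of the subspace orthogonal to $\beta_0$, with $\zeta=0$ if $p=1$. Then $\zeta$ is independent of $(\eta,T)$. For $b=\vartheta\beta_0+b^\perp$ with $\beta_0^Tb^\perp=0$, we get
\begin{equation}\label{split}
f(b)=f_M(\vartheta)-\P(\delta=1)\log\E\exp\{M'\zeta^Tb^\perp\}.
\end{equation}
In particular (c) holds.

Take $b=\tilde\beta$. Since $f(b)\ge f(0)$, the subtracted term in \eqref{split} is at most $f_M(1)-f_M(0)$. So $M'|b^\perp|$ is bounded by a constant that depends neither on $M'$ nor on the tuning. Choose $M'$ so large that $|b^\perp|\le\varepsilon\min_{k\in\A}|\beta_{0k}|$.

Suppose that $\theta_n\ge2\varepsilon$. The optimality conditions $|u_k(b)-2\lambda_2b_k|\le w_k$ give
\begin{equation}\label{kkt}
u_M(\vartheta)=\beta_0^Tu(b)\le\alpha_n+2\lambda_2|\beta_0|^2\vartheta .
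\end{equation}
If $\vartheta<\theta_n-\varepsilon$, the left side exceeds $D(\theta_n)$ by \eqref{gap}, while the right side is at most $D(\theta_n)$. Hence $\vartheta\ge\theta_n-\varepsilon$, and $r(\tilde\beta)\ge\theta_n-2\varepsilon$. The last inequality is trivial when $\theta_n<2\varepsilon$. Lemma \ref{appr} completes the proof.
\end{proof}

In particular, $\theta^*$ is the best constant for the two-stage Adaptive Elastic Net itself. Fix $\lambda_2>0$ and $\varepsilon<\theta^*/2$, and let $\lambda_1,\lambda_1^*\to0$. Applied to the first stage, Theorem \ref{sharp} shows that $\hat\beta_{(EN)k}$ stays away from zero for $k\in\A$. In the second stage, therefore, $\alpha_n\to0$ and $\theta_n\to\theta^*$ in probability.

For the ridge estimator we can list all possible nonzero limits.

\begin{corollary}\label{ridge}
Let all $w_k=0$ and fix $\lambda_2>0$. A vector $b\ne0$ is the limit in probability of $\hat\beta$ under some design satisfying (a) and (b) if and only if
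\[
|b|^2<b^T\beta_0<\frac1{2\lambda_2}D\Big(\frac{|b|^2}{b^T\beta_0}\Big).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{appr}, the limit is the unique solution of $u(b)=2\lambda_2b$. Apply Theorem \ref{range} with $v=2\lambda_2b$.
\end{proof}

The first inequality describes the ball with diameter $[0,\beta_0]$, familiar from the linear model \cite{CL}. The second comes from the Cox model, and it cuts away a neighborhood of $\beta_0$.

\section{Oracle property}
Theorem \ref{lower} restricts the ridge parameters that are compatible with the oracle property.

\begin{corollary}\label{orc}
Assume (a)--(c), and let $\lambda_2$ be a nonrandom sequence. For any $\lambda_1$, $\lambda_1^*$ and $\gamma$,
\[
\max_{k\in\A}\frac{|\hat\beta_{(AEN)k}-\beta_{0k}|}{|\beta_{0k}|}\ge1-\theta^*-O_p(n^{-1/2}).
\]
Moreover $1-\theta^*\sim12\pi^{-2}\lambda_2|\beta_0|^2$ as $\lambda_2\to0$. Thus consistency requires $\lambda_2\to0$, and $\sqrt n$-consistency requires $\lambda_2=O(n^{-1/2})$.
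\end{corollary}

\begin{proof}
The left side is at least $1-r(\hat\beta_{(AEN)})$. The expansion follows from \eqref{star} and $D'(1)=-\pi^2/6$.
\end{proof}

For the criterion \eqref{est}, the condition $\lambda_2/\sqrt n\to0$ in \cite[Theorem 4.2]{LWD} is therefore not sufficient. That theorem also allows the hazard $h_0(t)\exp\{\beta_0^TX(t)\}$ with time-dependent covariates. We now show that in this larger class no design-free lower bound exists.

\begin{theorem}\label{td}
Fix $\beta_0\ne0$, the parameters $\lambda_1,\lambda_1^*,\lambda_2,\gamma$, and $\varepsilon>0$. There is a bounded predictable covariate process with at most one jump such that, with $h_0=1$ and $C=1$, the information matrix is positive definite and
\[
\P\big(|\hat\beta_{(AEN)}-\beta_0|\le\varepsilon\big)\to1 .
\]
\end{theorem}

\begin{proof}
Use \eqref{des} with $\eta$ replaced by $\eta(t)=M\,I(t>W)$, where $W$ is standard exponential. The probabilities of being at risk at time $t$ with $\eta(t)=0$ and with $\eta(t)=M$ are
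\[
p_0(t)=e^{-2t},\qquad p_1(t)=\frac{e^{-2t}-e^{-te^M}}{e^M-2}.
\]
The scalar score is now
\[
u_M(\theta)=M\int_0^1\frac{p_0(t)p_1(t)(e^M-e^{\theta M})}{p_0(t)+e^{\theta M}p_1(t)}\,dt .
\]
For $\theta<1$, the integrand is nonnegative and tends to $e^{-2t}$ as $M\to\infty$. Hence $u_M(\theta)\to\infty$ by Fatou's lemma. Put
\[
B=2\lambda_2|\beta_0|^2+\sum_{k\in\A}\big(\lambda_1|\beta_{0k}|+2^\gamma\lambda_1^*|\beta_{0k}|^{1-\gamma}\big).
\]
Take $0<\varepsilon'<\min\{1/4,\varepsilon/(2|\beta_0|)\}$, and choose $M$ with $u_M(1-\varepsilon')>B$.

Formula \eqref{split} remains valid, so the information matrix is positive definite. Lemma \ref{appr} also remains valid, as one sees by splitting each function class according to whether $t>W$. As before, choose $M'$ so that $\tilde\beta=\vartheta\beta_0+b^\perp$ satisfies $|b^\perp|\le\varepsilon'\min_{k\in\A}|\beta_{0k}|$.

Suppose that $\alpha_n+2\lambda_2|\beta_0|^2\le B$. Then \eqref{kkt} gives $\vartheta\ge1-\varepsilon'$. Optimality gives $\tilde\beta^Tu(\tilde\beta)\ge0$, and \eqref{split} gives $(b^\perp)^Tu(\tilde\beta)\le0$. So $u_M(\vartheta)\ge0$, that is, $\vartheta\le1$. Consequently
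\[
|\tilde\beta-\beta_0|\le2\varepsilon'|\beta_0|<\varepsilon,\qquad r(\tilde\beta)\ge1-2\varepsilon'>1/2 .
\]
The supposition holds in the first stage. Hence $r(\hat\beta_{(EN)})>1/2$ with probability tending to one, and on this event the supposition holds in the second stage too. Lemma \ref{appr} gives the result.
\end{proof}

\section{Numerical illustration}
Table \ref{tab} evaluates \eqref{root} at points where $D$ has a closed form.

\begin{table}[h]
\centering
\caption{Penalty levels at which the best attainable value of $r$ equals $\theta$}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$\theta$ & $3/4$ & $2/3$ & $1/2$ & $1/3$ & $1/4$\\
\hline
Lasso: $\lambda_1\sum_k|\beta_{0k}|$ & 0.509 & 0.741 & 1.386 & 2.555 & 3.650\\
Ridge term alone: $\lambda_2|\beta_0|^2$ & 0.339 & 0.556 & 1.386 & 3.832 & 7.300\\
\hline
\end{tabular}
\end{table}

For time-independent covariates satisfying (a) and (b), we note the following.
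\begin{itemize}
\item[(1)] Once $\lambda_2|\beta_0|^2\ge2\log2$, the Adaptive Elastic Net asymptotically loses at least half of some nonzero coefficient, whatever the design and the weights are.
\item[(2)] The simulation in \cite{LWD} has Gaussian covariates, $\lambda_2=1/3$ and $|\beta_0|^2=11.25$, so $\theta^*<0.34$. Its covariates are collinear, which Theorem \ref{lower} permits. The estimates in Table 4 of that paper, for $n=1000$, have $r>0.999$. Such values cannot describe the large-sample behavior of \eqref{est} with this $\lambda_2$ under any design in our class.
\end{itemize}

\section{Conclusion}
We have found the least shrinkage that the Adaptive Elastic Net can have in a correctly specified Cox model with light-tailed, time-independent covariates. It is determined by the penalty and the true coefficients through \eqref{root}. One change of the covariates in time is enough to make the asymptotic error arbitrarily small. The inequality for the expected score holds for every $n$ and $p$. Its consequences for the estimator are proved for fixed $p$ and a fixed design, and we make no claim about them when $p$ grows with $n$.

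\begin{thebibliography}{99}\small
\bibitem{AG} P. K. Andersen and R. D. Gill, Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10 (1982), 1100--1120.
\bibitem{BFJ} J. Bradic, J. Fan and J. Jiang, Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39 (2011), 3092--3120.
\bibitem{CL} G. Chamberlain and E. E. Leamer, Matrix weighted averages and posterior bounds. \emph{J. Roy. Statist. Soc. B} 38 (1976), 73--84.
\bibitem{C} D. R. Cox, Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34 (1972), 187--220.
\bibitem{E} B. Efron, The efficiency of Cox's likelihood function for censored data. \emph{J. Amer. Statist. Assoc.} 72 (1977), 557--565.
\bibitem{FL} J. Fan and R. Li, Variable selection for Cox's proportional hazards model and frailty model. \emph{Ann. Statist.} 30 (2002), 74--99.
\bibitem{HSYYZ} J. Huang, T. Sun, Z. Ying, Y. Yu and C.-H. Zhang, Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41 (2013), 1142--1165.
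\bibitem{KSLL} E. S. Kawaguchi, M. A. Suchard, Z. Liu and G. Li, Scalable sparse Cox's regression for large-scale survival data via broken adaptive ridge. arXiv:1712.00561.
\bibitem{KN} S. Kong and B. Nan, Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. \emph{Statist. Sinica} 24 (2014), 25--42.
\bibitem{KBK} M. Konstantinou, S. Biedermann and A. Kimber, Optimal designs for full and partial likelihood information, with application to survival models. \emph{J. Statist. Plann. Inference} 165 (2015), 27--37.
\bibitem{LWD} C. Li, X. Wei and H. Dai, Adaptive Elastic Net method for Cox model. arXiv:1507.06371.
\bibitem{MC} E. Massa and A. C. C. Coolen, Observable asymptotics of regularized Cox regression models with standard Gaussian designs: a statistical mechanics approach. arXiv:2405.13690.
\bibitem{O} D. Oakes, The asymptotic information in censored survival data. \emph{Biometrika} 64 (1977), 441--448.
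\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.
\bibitem{SC} M. Sheikh and A. C. C. Coolen, Analysis of overfitting in the regularized Cox model. arXiv:1904.06632.
\bibitem{T} R. Tibshirani, The lasso method for variable selection in the Cox model. \emph{Statist. Med.} 16 (1997), 385--395.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZL} H. H. Zhang and W. Lu, Adaptive Lasso for Cox's proportional hazards model. \emph{Biometrika} 94 (2007), 691--703.
\bibitem{ZH} H. Zou and T. Hastie, Regularization and variable selection via the elastic net. \emph{J. Roy. Statist. Soc. B} 67 (2005), 301--320.
\bibitem{ZZ} H. Zou and H. H. Zhang, On the adaptive elastic-net with a diverging number of parameters. \emph{Ann. Statist.} 37 (2009), 1733--1751.
\end{thebibliography}
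\end{document}
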